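\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The size of the von Neumann--Morgenstern stable set in random matching markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-to-one matching market with strict preferences has a unique von Neumann--Morgenstern (vNM) stable set, and this set contains the core. We determine how large it typically is. Suppose that preference lists are complete, independent and uniformly random, that the short side has $n$ agents, and that the long side has at most a constant multiple of $n$. We prove that, with probability tending to one, the vNM stable set consists of $\exp(n^{1/5+o(1)})$ matchings. The core of the same market has only $O(n\log n)$ matchings on average.

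Imbalance between the sides is known to make the core collapse. Within the range above it leaves the exponent $1/5$ unchanged, and almost every matched agent keeps several partners in the vNM stable set. In balanced markets we also locate the bulk of the set: almost all of its members differ from one of the two efficiency-adjusted deferred acceptance outcomes for at most $n^{3/5+o(1)}$ agents.
\end{abstract}

\section{Introduction}

How much does the vNM stable set of a matching market add to its core? The structure of this set is well understood. It exists, it is unique, and it is the core of a market from which some pairs have been deleted. These facts do not say whether the deletion is a small correction or produces a very different solution. In some markets it adds nothing, and in others it turns one matching into exponentially many.

For the core, the question of typical size was raised by \citet{knuth} and has a sharp answer. With $n$ agents on each side and uniformly random preferences, the expected number of core matchings is asymptotic to $e^{-1}n\log n$ \citep{pittel89}. Unequal sides make the core smaller still. One extra agent leaves almost everyone with a single core partner \citep{akl}, and the expected number of core matchings is bounded when the ratio of the sides tends to a constant above one \citep{pittel17}. To our knowledge, the corresponding question for the vNM stable set has been open.

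We answer it for complete, uniformly random lists, with $n$ agents on the short side and at most $An$ on the long side, where $A$ is any constant. With probability tending to one, the vNM stable set $V$ satisfies
\[
\frac{n^{1/5}}{(\log n)^{C}}\le\log|V|\le n^{1/5}(\log n)^{C}
\]
for a constant $C$ (Theorem~\ref{thm:size}). Thus $V$ is larger than any polynomial and smaller than any exponential, and the core is a vanishing part of it. The bounds do not depend on the imbalance. Moreover, all but $n^{1/2+o(1)}$ matched agents have more than one partner in $V$. In these markets, competition makes the core nearly determinate but fails to do the same for the vNM stable set.

We then ask where all these matchings lie. The set $V$ is a lattice whose two ends are the outcomes of the efficiency-adjusted deferred acceptance (EADA) mechanism of \citet{kesten}. In a balanced random market, almost every member of $V$ agrees with one of these ends for all but at most $n^{3/5+o(1)}$ agents (Theorem~\ref{thm:typical}).

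The proofs follow a procedure that crosses $V$ by cyclic exchanges of partners, called rotations. Up to a logarithmic factor, $\log|V|$ is the largest number of rotations that can be performed or omitted independently of one another. The procedure has a phase transition when the firms have read, in total, half of their lists. Well before that point, rotations are numerous but heavily entangled. After it, they are scarce. The exponent $1/5$ arises in a narrow window just before the transition.

\subsection*{Related literature}

Stable sets were introduced by \citet{vnm}. For one-to-one markets, \citet{ehlers} derived their lattice structure, and \citet{wako10} proved existence and uniqueness and gave a polynomial algorithm. \citet{bando} and \citet{em} connected the extreme members with EADA. \citet{fz} gave a linear-time algorithm. They also constructed markets with one core matching and exponentially many matchings in the vNM stable set, which is the closest earlier result on size that we know. \citet{fsw} study maximal internally stable sets and the roommate model.

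Our starting point is \citet{lmno}. They describe the passage from the core to the vNM stable set through two reductions of the preference profile, one based on the rotations of \citet{il} and the other on EADA. This suggests asking how many matchings the passage adds, and where in the lattice they appear. Our proofs do not use their characterization.

The study of random markets goes back to \citet{wilson} and \citet{knuth}. Besides the work cited above, \citet{lp} show that the core of a balanced market has order $n\log n$ with probability bounded away from zero. \citet{ozaz} show that almost all proposers can be made better off simultaneously relative to deferred acceptance. Their result counts agents, whereas ours counts matchings.

Several of our tools are borrowed. The procedure is a continuous-time form of the algorithms of \citet{wako10} and \citet{fz}. Revealing preferences along a chain of proposals is the method of \citet{kmp} and \citet{akl}, and representing preferences by uniform variables follows \citet{pittel89}. Encoding a nearly critical exploration by a random walk is standard for random graphs \citep{aldous}. What we add is the analysis of the phase transition and of the order among the rotations.

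Section~\ref{sec:model} sets out the model. Section~\ref{sec:count} presents the procedure and derives the size of the vNM stable set. Section~\ref{sec:typical} describes its typical member, and Section~\ref{sec:end} concludes. Appendices~\ref{app:proofs} and~\ref{app:poisson} prove the auxiliary results.

\section{Model and preliminaries}\label{sec:model}

There is a set $F$ of $M$ firms and a set $W$ of $N$ workers. In a profile $P$, each agent strictly ranks all agents on the other side and prefers any of them to being unmatched. A \textbf{matching} $\mu$ is a set of disjoint firm--worker pairs, and $\mu(a)$ is the partner of agent $a$. A pair \textbf{blocks} $\mu$ if its members strictly prefer each other to their assignments under $\mu$. A matching \textbf{dominates} $\mu$ if one of its pairs blocks $\mu$. In this model that is the usual coalitional dominance. The \textbf{core} is the set of undominated matchings.

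\begin{definition}
A set $V$ of matchings is a \textbf{vNM stable set} if no member of $V$ dominates another, and every matching outside $V$ is dominated by a member of $V$.
\end{definition}

Every profile has exactly one vNM stable set \citep{wako10}. We denote it by $V$, and call a pair \textbf{legal} if it belongs to some member of $V$. By definition, a matching lies in $V$ if and only if no legal pair blocks it. Hence $V$ contains the core of $P$, and $V$ is itself the core of the profile in which only legal pairs are acceptable. Classical results on cores \citep[Chapter~2]{rs} therefore give the following.

\begin{remark}\label{rem:facts}
The same agents are matched in all members of $V$. If $\mu,\nu\in V$, then giving each firm the better (worse) of its two partners defines a member of $V$, which gives each worker the worse (better) of hers. If $(f,w)\in\mu\setminus\nu$, then exactly one of $f$ and $w$ prefers $\mu$ to $\nu$ (the Decomposition Lemma).
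\end{remark}

Let $\mu_F$ and $\mu_W$ be the firm-optimal and worker-optimal core matchings, and let $\nu_F$ and $\nu_W$ be the firm-optimal and worker-optimal members of $V$. The latter two are the outcomes of EADA with full consent when firms and workers propose, respectively \citep{bando,em}. We use this fact only for interpretation. Put
\[
V^-=\{\nu\in V:\text{no firm prefers $\nu$ to $\mu_F$}\},\quad
V^+=\{\nu\in V:\text{no worker prefers $\nu$ to $\mu_W$}\}.
\]

\begin{remark}\label{rem:split}
For $\nu\in V$, let $\nu^-\in V^-$ give each firm $f$ the worse of $\nu(f)$ and $\mu_F(f)$, and let $\nu^+\in V^+$ give it the better of $\nu(f)$ and $\mu_W(f)$. Then $\nu(f)=\nu^-(f)$ if $\nu^-(f)\ne\mu_F(f)$, and $\nu(f)=\nu^+(f)$ otherwise. So the map $\nu\mapsto(\nu^-,\nu^+)$ is injective.
\end{remark}

In a \textbf{random market}, all lists are independent and uniformly distributed. Throughout, $n=\min(M,N)$ tends to infinity and $\max(M,N)\le An$ for a fixed $A\ge1$. An event holds \textbf{with high probability} if its probability tends to one. We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le(\log n)^CY$ for all large $n$, where $C$ depends only on fixed parameters. Roundings to integers are omitted.

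\section{Counting the von Neumann--Morgenstern stable set}\label{sec:count}

We first represent $V^-$ by a partially ordered set. We then estimate the largest antichain of that set in a random market.

\subsection{A scanning procedure and its rotations}

A \textbf{configuration} assigns to each pair $(f,w)$ finitely many points $(x,y)\in(0,1)^2$, with no coordinate repeated. If every pair has exactly one point, the configuration defines a profile: firms prefer small $x$ and workers prefer small $y$. Independent uniform points give the \textbf{uniform configuration}, whose profile is a random market.

Each firm $f$ has a \textbf{cursor} $x_f$, initially $0$, and a \textbf{reserve} $\ell_f=1-x_f$. At any moment one firm \textbf{scans}, which means that its cursor increases. We measure progress by $s=\sum_fx_f$. When the cursor of $f$ reaches the first coordinate of a point $(x,y)$ of $(f,w)$, the firm makes $w$ an \textbf{offer} of cost $y$. The offer is a \textbf{record} if no earlier offer to $w$ was cheaper. It is a \textbf{runner-up} if exactly one was.

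\medskip\noindent\textbf{Stage 1.} Among the unmatched firms with positive reserve, the one of lowest index scans. A worker accepts every record and releases her previous partner. The stage ends, at a value $s=s_0$, when no such firm is left. With one point per pair this is deferred acceptance \citep{gs}, and it produces $\mu_F$.

\medskip\noindent\textbf{Stage 2.} A worker is \textbf{open} if she is matched to a firm with positive reserve, and \textbf{closed} otherwise. We keep a stack of firms $f_1,\dots,f_h$, initially empty, with current partners $w_1,\dots,w_h$. Each $f_i$ with $i<h$ has a \textbf{pending} offer to $w_{i+1}$. The top firm $f_h$ scans.
\begin{description}
\item[Push.] If $f_h$ makes a record offer to an open worker outside $\{w_1,\dots,w_h\}$, the offer becomes pending and her partner is put on top of the stack.
\item[Rotation.] Suppose that $f_h$ makes a record offer to some $w_i$, or a runner-up offer to some $w_i$ with $i\ge2$. Then $f_j$ is matched to $w_{j+1}$ for $i\le j<h$, and $f_h$ is matched to $w_i$. After a record, $f_i,\dots,f_h$ leave the stack and any pending offer to $w_i$ is dropped. After a runner-up, that offer stays pending and the stack becomes $f_1,\dots,f_{i-1},f_h$. The rotation has \textbf{entry} $i$ and \textbf{size} $h-i+1$.
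\item[Exhaustion.] If the reserve of $f_h$ reaches $0$, it leaves the stack and any pending offer to $w_h$ is dropped.
\item[Root.] If the stack is empty, a firm of largest reserve is put on it, with ties broken by index. This firm is called a root.
\end{description}
All other offers are ignored. The run ends when $s=M$.

Let $\Pi$ be the set of rotations of the run. We order it by the transitive closure of the relation ``$\rho$ occurs before $\rho'$ and they involve a common firm''. An \textbf{ideal} is a downward closed subset of $\Pi$, an \textbf{up-set} is the complement of an ideal, and an \textbf{antichain} is a set of pairwise incomparable rotations.

\begin{proposition}\label{prop:poset}
Suppose that every pair has exactly one point. Then the run ends at $\nu_W$. Performing the rotations of an ideal, starting from $\mu_F$, defines a bijection from the ideals of $\Pi$ onto $V^-$.
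\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

This is the representation of \citet{il} in the form that it takes for $V$. Rotations constrain one another only through common agents, whereas in the core a pair that is not legal can create further constraints.

\begin{example}
The following market, due to \citet{wako08}, is the running example of \citet{lmno}.
\[
\begin{array}{llll}
a:2,4,1,3\quad& b:3,1,2,4\quad& c:3,2,1,4\quad& d:4,2,3,1\\
1:a,b,c,d& 2:b,d,c,a& 3:d,b,c,a& 4:c,a,d,b
\end{array}
\]
Here $\mu_F=\{a4,b3,c1,d2\}$. If $b$ is the first root, the offers $b1$, $c4$, $a1$ produce a rotation of $c$ and $a$, and the offer $b1$ is dropped. The offers $b2$, $d3$ then produce a rotation of $b$ and $d$. The two rotations are incomparable, so $|V^-|=4$. Performing only the second gives a matching outside the core. It is blocked by $b1$, which is not legal.
\end{example}

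\subsection{From uniform to Poisson configurations}

In the \textbf{Poisson configuration}, the pairs carry independent Poisson processes of intensity one on $(0,1)^2$. It does not define a market, but the procedure still runs on it and is easier to analyze. We can compare the two configurations because the run depends on very few points.

Let $z_w$ be the cost of the second cheapest offer that $w$ has received so far, with $z_w=1$ if she has received fewer than two. A run is \textbf{confined} if at all times, for all $f$ and $w$,
\begin{equation}\label{eq:conf}
x_f\le\frac{(s+1)\log^8n}{n}\qquad\text{and}\qquad z_w\le\frac{\log^5n}{s+1}.
\end{equation}

\begin{lemma}\label{lem:conf}
The run on the uniform configuration is confined with high probability.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Set $K=\log^{30}n$. An event is \textbf{negligible} if its probability is at most $n^{O(1)}e^{-K}$.

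\begin{lemma}\label{lem:transfer}
Consider a property of $s_0$, the matching at the end of Stage~1, and the sequence of rotations. Suppose that, for the Poisson configuration, the event that the run is confined and the property fails is negligible. Then the property holds with high probability for the uniform configuration.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{The rotations of a random market}

Here is the heuristic behind the next result. In the Poisson run each worker has received about $s$ offers, so she receives records at rate about $1/s$. The reserves add up to $M-s$. The total reserve on the stack therefore grows through pushes at rate about $(M-s)/s$, and falls through scanning at rate $1$. The two effects balance at $s=M/2$.

Now suppose that $M/2-s$ is of order $\eps n$. The stack grows at speed of order $\eps$, and a stack of height $h$ is cut by a rotation at rate of order $h/n$. Its typical height is thus $\sqrt{\eps n}$, and this range of $s$ contains about $\eps^{3/2}\sqrt n$ rotations. Two of them share a firm with probability about $\eps$, so an antichain should contain at most about $1/\eps$ of them. The two quantities are equal when $\eps=n^{-1/5}$.

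\begin{proposition}\label{prop:main}
Fix $\delta\in(0,1/10)$. For the uniform configuration, the following hold with high probability.
\begin{enumerate}[(i)]
\item Every antichain of $\Pi$ has $\lesssim n^{1/5}$ elements.
\item If $s_0\le n^{1/4}$, then some antichain has $\gtrsim n^{1/5}$ elements.
\item If $s_0\le n^{1/4}$, then the number of matched workers involved in no rotation is $\lesssim n^{1/2}$.
\item Every up-set whose rotations have total size at least $n^{3/5+\delta}$ has $\lesssim n^{1/5-\delta/3}$ minimal elements.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

The proposition allows either side to be the short one, so it also applies when firms and workers exchange roles.

\subsection{Size of the von Neumann--Morgenstern stable set}

\begin{theorem}\label{thm:size}
For every $A\ge1$ there is a constant $C$ with the following property. In a random market with $n$ agents on one side and between $n$ and $An$ on the other, with high probability,
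\[
\exp\bigl(n^{1/5}(\log n)^{-C}\bigr)\le|V|\le\exp\bigl(n^{1/5}(\log n)^{C}\bigr),
\]
and all but at most $n^{1/2}(\log n)^C$ of the $2n$ matched agents have more than one partner in $V$.
\end{theorem}
\begin{proof}
There are at most $MN$ rotations, and an ideal is determined by the antichain of its maximal elements. Propositions~\ref{prop:poset} and~\ref{prop:main}(i) thus give $\log|V^-|\lesssim n^{1/5}$. Exchanging the sides gives the same bound for $V^+$. The upper bound follows from Remark~\ref{rem:split}.

For the other claims we may assume that $M=n\le N$. Then no firm is exhausted in Stage~1. We bound $s_0$ by the argument of \citet{wilson}. When $j$ workers have received offers, the next offer goes to a new worker with probability at least $(N-j)/N$. So the expected number of offers in Stage~1 is at most $N(1+\log N)$. Given the profile, the $r$th choice of a firm has expected first coordinate $r/(N+1)$. Hence $\E s_0\le1+\log N$, and $s_0\le n^{1/4}$ with high probability.

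Distinct subsets of an antichain generate distinct ideals, so Proposition~\ref{prop:main}(ii) gives
\begin{equation}\label{eq:lower}
\log|V^-|\gtrsim n^{1/5}.
\end{equation}
Finally, a worker involved in a rotation has different partners under $\mu_F$ and $\nu_W$. By Proposition~\ref{prop:main}(iii), these two matchings have $\lesssim n^{1/2}$ pairs in common.
\end{proof}

\section{The typical member of the stable set}\label{sec:typical}

The rotations responsible for the size of $V^-$ occur late in the run and involve few agents. As a result, most matchings are crowded near the ends of the lattice.

\begin{theorem}\label{thm:typical}
Fix $A\ge1$ and $\delta>0$. Consider a random market with $n$ firms and between $n$ and $An$ workers. Call two matchings close if at most $n^{3/5+\delta}$ agents have different partners under them. With high probability:
\begin{enumerate}[(a)]
\item all but a fraction $o(1)$ of the members of $V^-$ are close to $\nu_W$;
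\item if the number of workers is $n$, all but a fraction $o(1)$ of the members of $V$ are close to $\nu_F$ or to $\nu_W$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $0<\delta'<\min(\delta,1/10)$. Call $\nu\in V^-$ \emph{remote} if at least $n^{3/5+\delta'}$ workers have different partners under $\nu$ and $\nu_W$. Each such worker is involved in a rotation outside the ideal of $\nu$. The complement of that ideal therefore has total size at least $n^{3/5+\delta'}$. An up-set is determined by its minimal elements, so by Proposition~\ref{prop:main}(iv) at most $\exp(n^{1/5-\delta'/4})$ matchings are remote. Together with \eqref{eq:lower}, this proves (a).

Now let the market be balanced, and let $\nu\in V$ be close to neither $\nu_F$ nor $\nu_W$. We have $\nu^-(w)\ne\nu_W(w)$ whenever both $\nu(w)$ and $\mu_F(w)$ differ from $\nu_W(w)$. Since $\mu_F$ and $\nu_W$ have $\lesssim n^{1/2}$ common pairs, $\nu^-$ is remote. By symmetry, $\nu^+$ is remote for the market with the sides exchanged. By Remark~\ref{rem:split} there are at most $\exp(2n^{1/5-\delta'/4})$ such matchings $\nu$. This is $o(|V|)$ by Theorem~\ref{thm:size}.
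\end{proof}

\section{Concluding Remarks}\label{sec:end}

The core and the vNM stable set have the same kind of structure, but in uniformly random markets they have very different sizes. The core is of polynomial size and collapses under competition. The vNM stable set has $\exp(n^{1/5+o(1)})$ members at every bounded ratio of the sides.

These results are asymptotic. The powers of $\log n$ in the proofs are large, so the bounds say little about markets of moderate size. We do not know whether $n^{-1/5}\log|V|$ converges. We also leave open the case of an unbounded ratio of the sides, and the extension of Theorem~\ref{thm:typical}(b) to unbalanced markets. Since the exponent comes from a phase transition, it is natural to ask whether it persists with short lists, with weakly correlated preferences, or for the legal assignments of \citet{em} in school choice.

\appendix
\section{Appendix: Proofs}\label{app:proofs}

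\begin{proof}[Proof of Proposition~\ref{prop:poset}]
The rules of Stage~2 preserve the following property. An open worker without a pending offer is matched through her cheapest offer. If she has a pending offer, it is her cheapest, and her partner's is her second cheapest. Hence each rotation makes its workers better off and its firms worse off.

\emph{The run stays in $V$.} We claim that throughout Stage~2:
\begin{enumerate}[(I)]
\item if $f$ has made an offer to $w$, and $(f,w)$ is legal but neither matched nor pending, then $w$ prefers her current partner to $f$;
\item every closed worker has the same assignment as under $\nu_W$.
\end{enumerate}
Statement (I) implies that the current matching $\mu$ lies in $V$. Indeed, if $f$ prefers $w$ to $\mu(f)$, then $f$ has made $w$ an offer that is not pending, so no legal pair blocks $\mu$.

At the start of Stage~2, (I) is a property of deferred acceptance, and (II) follows from Remark~\ref{rem:facts}. An ignored offer satisfies (I): for an open worker it costs more than her partner's offer, and for a closed worker we apply (II). The pairs dissolved or dropped in a rotation satisfy (I) as well. Suppose finally that $f$ is exhausted, so that it has made offers to everyone and none is pending. If $w=\nu_W(f)$ differed from $\mu(f)$, then $w$ would prefer $f$ to $\mu(w)$, since $\mu\in V$. This would contradict (I). So (II) holds for the newly closed worker, and hence (I) holds for the offer dropped at this step. This proves the claim. At the end all workers are closed, so the final matching is $\nu_W$.

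\emph{The legal pairs.} Let $E$ be the set of pairs matched at some time in Stage~2. We claim that $E$ contains every legal pair $(f,w)$ such that $f$ does not prefer $w$ to $\mu_F(f)$. Suppose not. Since $\nu_W(f)$ is the worst legal partner of $f$, some rotation moves $f$ from above $w$ to below $w$. Let $\mu$ be the matching just before it. Then $f$ prefers $\mu(f)$ to $w$, and by (I) $w$ prefers $\mu(w)$ to $f$. This contradicts the Decomposition Lemma.

\emph{From ideals to matchings.} The rotations involving a given firm form a chain. So do those involving a given worker, because two successive ones share her partner in between. For an ideal $I$, let $\mu_I$ consist of the pairs that lie in $\mu_F$ or are created by a rotation in $I$, and that are not dissolved by a rotation in $I$. The ideal meets each agent's chain in an initial segment. Hence $\mu_I$ is a matching, and it determines $I$.

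Let $(f,w)\notin\mu_I$ be legal. If $f$ prefers $w$ to $\mu_F(f)$, then $w$ prefers $\mu_F(w)$, and hence $\mu_I(w)$, to $f$. Otherwise $(f,w)\in E$. Then either the pair is created outside $I$ and $f$ prefers $\mu_I(f)$, or it is dissolved in $I$ and $w$ prefers $\mu_I(w)$. So no legal pair blocks $\mu_I$, and $\mu_I\in V^-$.

\emph{From matchings to ideals.} Let $\nu\in V^-$, so that $\nu\subseteq E$. Say that an agent involved in a rotation $\rho$ has \emph{passed} $\rho$ if it obtains its $\nu$-partner at $\rho$ or later. If $\rho$ dissolves $(f,w)$ and $f$ has passed $\rho$, then so has $w$, for otherwise the legal pair $(f,w)$ blocks $\nu$. If $\rho$ creates $(f',w)$ and $w$ has passed $\rho$, then so has $f'$. Otherwise both would strictly prefer $\nu$ to each other, contrary to the Decomposition Lemma. Going around the cycle, we see that either all or none of the agents of $\rho$ have passed it. The passed rotations form an ideal $I$, and $\nu=\mu_I$.
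\end{proof}

The probabilistic proofs use a standard martingale bound. The compensator of a jump process is the integral of its expected rate of increase, and $\Delta$ denotes the increment over an interval.

\begin{lemma}\label{lem:conc}
Let $X$ be an adapted nondecreasing pure-jump process with jumps at most $1$ and continuous compensator $\hat X$. Let $\kappa\ge\log^2n$. Outside an event of probability $n^{O(1)}e^{-\kappa}$, we have
\[
|\Delta X-\Delta\hat X|\le\theta\,\Delta\hat X+3\kappa/\theta
\]
for all $\theta\in\{1/2,1/3,\dots,1/n\}$ and all intervals before $\hat X$ reaches $n^3$. In particular,
\[
\Delta X\le2\Delta\hat X+6\kappa\qquad\text{and}\qquad\Delta\hat X\le2\Delta X+12\kappa.
\]
\end{lemma}
\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, the processes $\exp(\pm\theta(X-\hat X)-\theta^2\hat X)$ are supermartingales. Apply the maximal inequality from each time at which $\hat X$ first reaches an integer. This gives the bound, with $\kappa$ in place of $3\kappa$, for intervals starting at those times. Any other interval is the difference of two such intervals, the shorter of which has $\Delta\hat X\le1$.
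\end{proof}

The limit $n^3$ is never reached in our applications.

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We use Lemma~\ref{lem:conc} with $\kappa=\log^2n$ and with $s$ as time. All estimates below hold simultaneously with high probability. Let $k_w$ be the number of offers that $w$ has received. She receives an offer from the scanning firm $f$ at rate $1/\ell_f\ge1$, unless $f$ has already made her one. Her successive costs are independent and uniform. In computing rates we reveal only their relative ranks, so her next offer is a record with probability $1/(k_w+1)$.

The firms that have made offers to $w$ have scanned a total length of at most $k_w$. So the compensator of $k_w$ is at least $s-k_w$, and $k_w\ge s/3-4\kappa$. It follows that
\begin{equation}\label{eq:klow}
k_w+1\ge(s+1)/(25\kappa).
\end{equation}
For $k\ge\kappa$, the second smallest of $k$ uniform variables exceeds $\kappa/k$ with probability at most $e^{-\kappa/4}$. Hence $z_w\le2\kappa/(k_w+1)$ at all times. With \eqref{eq:klow} this gives the second bound in \eqref{eq:conf}.

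For the first bound, consider the run until some cursor reaches $1/(4A)$. In this period no firm is exhausted, each firm makes at most $n/2$ offers, and $k_w\le4s+6\kappa$. Call a record \emph{effective} if it is not ignored. At least $n$ workers can receive an effective record, so these records occur at rate at least $n/(14\kappa(s+1))$. They cut the run into \emph{spells}, in each of which a single firm scans. Up to time $s$, every spell has length $O(\kappa^2(s+1)/n)$.

A spell of $f$ other than its first starts in one of two ways. Either the worker who received the last effective record of $f$ receives a new record, or $f$ becomes a root. Every root after the first follows a record offer to $w_1$. In both cases we are counting records to one predictably chosen worker. By \eqref{eq:klow} their rate is at most $50\kappa/(s+1)$, so $f$ has $O(\kappa\log n)$ spells. Thus $x_f=O((s+1)\log^7n/n)$ in this period. When the period ends, this estimate forces $(s+1)\log^8n/n\ge1$, and from then on the bound is trivial.
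\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $H=\{(x,y)\in(0,1)^2:xy\le\log^{13}n/n\}$. Its area $p$ is at most $\log^{14}n/n$. Suppose that two configurations agree on $H$ and that the run on the first is confined. As long as the two runs have made the same records and runner-ups, they have the same cursors, and each worker has the same two lowest costs. By \eqref{eq:conf}, a point outside $H$ met at such a time has cost above $z_w$, so it is neither a record nor a runner-up. A point in $H$ is treated identically in both runs. Hence the runs never diverge. The event that the run is confined and the property fails therefore depends only on the points in $H$.

For one pair, compare the uniform and Poisson laws of the points in $H$. The likelihood ratio is $e^p$ if there is one point, $(1-p)e^p\le1$ if there is none, and $0$ otherwise. With high probability the uniform configuration has at most $2pMN$ points in $H$. On that event the overall ratio is at most $\exp(2p^2MN)=e^{o(K)}$. So the event above has probability $o(1)$ for the uniform configuration, and Lemma~\ref{lem:conf} completes the proof.
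\end{proof}

\section{Appendix: The procedure on the Poisson configuration}\label{app:poisson}

This appendix proves Proposition~\ref{prop:main}. By Lemma~\ref{lem:transfer}, we may work with the Poisson configuration. \emph{All statements about the run are asserted for confined runs, outside a negligible event.} We use Lemma~\ref{lem:conc} with $\kappa=K$, for polynomially many processes. The letter $C$ denotes constants that may change from one use to the next.

\subsection{Regularity of the run}

Cursors only move over unexplored ground. So, as $s$ increases, the workers receive offers according to independent Poisson processes of rate one, with independent uniform costs. We reveal only the relative ranks of each worker's costs. If $w$ has received $k_w\ge1$ offers, then her next offer is a record with probability $1/(k_w+1)$, and a runner-up with the same probability.

From now on, time is $t=n\log(1+s/K)$. Thus $ds/dt=(s+K)/n$, and the run lasts at most $2n\log n$. In this time scale, an open worker receives records at rate
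\[
a_w=\frac{s+K}{n(k_w+1)},
\]
and runner-ups at the same rate.

The \textbf{load} of a set of firms is the sum of their reserves. Let $Z$ be the load of the stack. Let $\Xi$ be the sum of the reserves brought to the stack by pushes so far, minus $s$. Its drift, that is, its expected rate of change, is
\[
d=\sum_{f\text{ off the stack},\ \ell_f>0}a_{\mu(f)}\ell_f-\frac{s+K}{n},
\]
where $\mu$ is the current matching. The load $Z$ has the same increments as $\Xi$, except that rotations may lower it and a root resets it to at most $1$. Hence, for $t\le t'$ in Stage~2,
\begin{equation}\label{eq:Z}
Z(t')\le\max\Bigl\{Z(t)+\Xi(t')-\Xi(t),\ 1+\sup_{t\le u\le t'}\bigl(\Xi(t')-\Xi(u)\bigr)\Bigr\}.
\end{equation}
Put $\sigma=1-2s/M$ and $\bar\sigma=\max(\sigma,n^{-1/4})$. Then $|d\sigma/dt|\le3/n$ always, and $|d\sigma/dt|\ge1/(2n)$ when $\sigma\le1/2$. Call a firm \textbf{heavy} if its reserve is at least $\eta=K^{-4}$, and \textbf{light} otherwise.

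\begin{lemma}\label{lem:reg}
The following hold throughout Stage~2.
\begin{enumerate}[(R1)]
\item $1/(7n)\le a_w\le25K/n$.
\item $|\Delta\Xi-\int d\,|\le\eps\Delta t/100+K^3/\eps$ on every interval, for all $\eps\in[n^{-1/4},1]$.
\item Any $8K$ consecutive firms on the stack include a heavy one. So a block of the stack with load $Y$ has at least $Y$ firms and $\lesssim Y+1$ firms.
\item $h\lesssim\sqrt{\bar\sigma n}$. If $\sigma\le-2n^{-1/4}$, then $h\lesssim1/|\sigma|$.
\item $d\lesssim\bar\sigma$. If $\sigma\ge n^{-1/4}$, then $d\ge\sigma/20$, and if also $\sigma\le1/2$, then $d\le2A\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:conc} gives $|k_w-s|\le s/2+6K$, which implies (R1). Pushes thus occur at rate at most $25AK$, and Lemma~\ref{lem:conc} with $\theta$ about $\eps/(2500AK)$ gives (R2). For $s\ge M/20$, taking $\theta$ about $n^{-1/2}$ gives $na_w=1+O(K/\sqrt n)$. The reserves add up to $M-s$, so
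\begin{equation}\label{eq:d}
d=\frac Mn\,\sigma-\frac Zn+O(K/\sqrt n)\qquad\text{for }s\ge M/20.
\end{equation}
With (R1), this proves the upper bounds in (R5). It also shows that $d\le\sigma/2$ when $\sigma\le-n^{-1/4}$.

\emph{Proof of (R3).} By (R1), each worker receives fewer than $K^2$ records and runner-ups in Stage~2, so she has at most $K^2$ partners in it. By \eqref{eq:conf}, light firms exist only when $s>n/K$. At those times $k_w\ge s/4$, so pushes occur at rate at most $4AK$ per unit of $s$.

A \emph{stay} of a worker is a maximal period during which she is one of $w_1,\dots,w_h$; a root always begins a new stay. There are at most $n^2$ stays. Fix one, and define its \emph{family} recursively. The family contains the fixed stay. It also contains every stay begun by a push at a moment when $f_h$ is light and the stay of $w_h$ is in the family. Let $X$ be the size of the family. Each member accounts for a length of at most $K^2\eta$ scanned at such moments. So the compensator of $X-1$ is at most $4AK^3\eta X$. Lemma~\ref{lem:conc} gives $X-1\le8AX/K+6K$, and so $X\le7K$.

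For $j<h$, the reserve of $f_j$ has not changed since its offer began the current stay of $w_{j+1}$. Hence, if $f_i,\dots,f_j$ are all light, the stays of $w_i,\dots,w_j$ lie in one family. This proves (R3).

\emph{Proof of (R4).} Fix $t$. Put $\lambda=\sqrt{\bar\sigma(t)n}$ and $D=100Kn/\lambda$. We claim that $h\le\lambda$ at some moment of Stage~2 in $[t-D,t]$. This is clear if Stage~2 starts in that interval. Otherwise, if $h>\lambda$ throughout, the records to $w_1,\dots,w_\lambda$ have compensator at least $100K/7>12K$. So one of them occurs, and it leaves $h\le\lambda$. This proves the claim. On the interval we have $\bar\sigma\le2\bar\sigma(t)$. By \eqref{eq:Z}, (R2) and the upper bound on $d$,
\[
Z(t)\lesssim\lambda+\bar\sigma(t)D+1/\bar\sigma(t)\lesssim\lambda.
\]
Now (R3) gives $h\lesssim\lambda$.

Next let $\sigma(t)=-\eps\le-2n^{-1/4}$. On $[t-n^{2/3},t]$ we have $d\le-\eps/4$, so $\Delta\Xi\le-\eps\Delta t/5+K^3/\eps$ on its subintervals. The initial load is $\lesssim n^{3/8}$, which is much less than $\eps n^{2/3}/5$; if Stage~2 starts within the interval, the initial load is at most $1$. In both cases \eqref{eq:Z} gives $Z(t)\lesssim1/\eps$, and (R3) gives $h\lesssim1/\eps$.

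It remains to prove the lower bound in (R5). We now know that $Z\lesssim\sqrt n$. For $s\ge M/20$, the bound follows from \eqref{eq:d}. For $s<M/20$, (R1) gives $d\ge(0.95M-Z)/(7n)-(M/20+K)/n\ge1/20$.
\end{proof}

We \textbf{stop} the run at the first violation of (R1)--(R5) or of the cursor bound in \eqref{eq:conf}. This is a stopping time, and the event that a confined run is stopped is negligible. We may therefore use (R1)--(R5) when computing conditional rates and drifts before that time.

\subsection{Phases}

Divide time into deterministic \textbf{phases}, starting from $t=0$. The phase that begins at $t$ has parameter $\eps=\sigma(t)/2$ and length $\eps n/K^2$. We continue as long as $\eps\ge n^{-1/4}$, and call the remaining time the \textbf{tail}. Within a phase, $\eps\le\sigma\le2\eps$. Consecutive parameters differ by a factor of at most $2$. The bounds on the duration of the run and on $d\sigma/dt$ show that there are $\lesssim1$ phases. We consider only the part of a phase that lies in Stage~2.

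In a phase with parameter $\eps$, put $\lambda=\sqrt{\eps n}$, and note that $\eps\lambda\ge n^{1/8}$. By (R1), rotations with a given entry occur at a rate between $1/(7n)$ and $50K/n$. By (R4), all rotations have size $\lesssim\lambda$, and their total rate is at most a number $\zeta$ with $\lambda/n\le\zeta\lesssim\lambda/n$. Define
\[
T=\frac1{20\zeta},\qquad\lambda'=\frac{\eps T}{30},\qquad\text{so that}\qquad\lambda'\gtrsim\lambda,\qquad1\ge\frac{\lambda'T}{n}\gtrsim1.
\]
By (R2) and (R5), every interval in the phase satisfies
\begin{equation}\label{eq:walk}
-K^3/\eps\le\Delta\Xi\lesssim\eps\Delta t+1/\eps,\qquad\text{and}\qquad\Delta\Xi\ge\lambda'\ \text{ if }\Delta t\ge T.
\end{equation}

\begin{lemma}\label{lem:count}
\begin{enumerate}[(a)]
\item An interval of length $D$ contains $\lesssim1+kD/n$ rotations of size at most $k$. A phase contains $\lesssim\eps^{3/2}\sqrt n$ rotations, and the tail contains $\lesssim n^{1/8}$.
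\item A phase has $\lesssim1/\eps$ roots, and firms leave the stack at most $\eps n$ times in it.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims in (a) follow from the rates above and Lemma~\ref{lem:conc}. In the tail, the period with $|\sigma|\le2n^{-1/4}$ lasts $O(n^{3/4})$ and has $h\lesssim n^{3/8}$. In the remaining period the compensator is $\lesssim\int dt/(n|\sigma|)=O(\log n)$. This proves (a).

For (b), consider an interval without rotations that starts with load $Z_0$. Each root has reserve at least $(M-s)/M\ge1/2$. If the stack empties $j\ge1$ times in the interval, then $\Xi$ falls by at least $Z_0+(j-1)/2$. By \eqref{eq:walk}, both $j$ and $Z_0$ are then $\lesssim1/\eps$. By (R3), a maximal such interval is either the first of the phase or follows a rotation with entry $\lesssim1/\eps$. Those rotations include all that empty the stack. They occur at rate $\lesssim1/(\eps n)$, so the phase has $\lesssim1$ of them. This bounds the number of roots. Finally, the number of departures is at most the initial height plus the numbers of roots and pushes. There are at most $50A\eps n/K+6K$ pushes, so the total is at most $\eps n$.
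\end{proof}

\subsection{How the successors of a rotation spread}

Fix $j\le n^2$ and call the $j$th rotation the \textbf{seed}. A rotation is \textbf{red} if it is the seed or lies above the seed in $\Pi$. A heavy firm becomes \textbf{marked} when a red rotation takes it off the stack, and it loses the mark when it next enters the stack. Every later rotation involving such a firm is red. By (R3), a red rotation of size $k$ creates at least $k/(8K)-2$ marks. Let $b(t)$ be the number of marked firms. By a union bound, the following statements hold for all seeds at once.

\begin{lemma}\label{lem:decay}
Let $[t,t']$ have length at most $n/K^2$ and be covered by phases with parameters at least $\eps$. Let $m$ be $b(t)$ plus the number of marks created in $(t,t']$. Then $b(t')\ge m/2-K^C/\eps$.
\end{lemma}
\begin{proof}
Marked firms are pushed at rate at most $25Km/n$. So at most $50m/K+6K$ marks are lost through pushes. By Lemma~\ref{lem:count}(b), $\lesssim1/\eps$ are lost through roots.
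\end{proof}

\begin{lemma}\label{lem:spread}
Let $1\le B\le\eps n$, and let $J$ be an interval in a phase on which $b\ge B$.
\begin{enumerate}[(a)]
\item The number of rotations in $J$ that are not red is $\lesssim1+(|J|+\lambda/\eps)/B$.
\item If $|J|\ge K^C(n/B+\lambda)/\eps$, then $J$ contains a red rotation of size at least $\lambda'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a starting time $t_0$. Call a firm a \emph{carrier} if it is pushed after $t_0$ while marked. Let $Y$ be the load of the stack from the lowest carrier upward, with $Y=0$ if no carrier is on the stack. We follow $Y$ until the first rotation, the stopping of the run, the end of the phase, or a time when $b<B$. Put
\[
\theta=\frac{\eps}{K^2},\qquad\psi=e^{-\theta Y},\qquad\gamma=\frac{B\theta\eta}{14n}\gtrsim\frac{\eps B}{n}.
\]
When $Y>0$, it has the same increments as $\Xi$. The drift of $\psi$ is then at most
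\[
\psi\,(-\theta d+13AK\theta^2)\le-\theta\eps\psi/40\le-\gamma\psi.
\]
When $Y=0$, it jumps to at least $\eta$ at rate at least $B/(7n)$. So in both cases
\begin{equation}\label{eq:psi}
\text{the drift of $\psi$ is at most $-\gamma\psi$.}
\end{equation}

(a) By \eqref{eq:psi}, the process $e^{\gamma(t-t_0)}\psi$, set to zero once we cease to follow $Y$, is a supermartingale. So the probability that we observe $Y=0$ at some time after $t_0+K/\gamma$ is at most $e^{-K}$. We exclude these events for all integers $t_0$ and $B$.

Put $T_0=K/\gamma+1\lesssim n/(\eps B)$. Call $t\in J$ \emph{exceptional} if it lies within $T_0$ after the start of $J$ or after a rotation in $J$. At any other time, the stack contains a firm that was pushed while marked within the last $T_0$ units of time. By \eqref{eq:walk} and (R3), the number of firms above it is $\lesssim\eps T_0+1/\eps\lesssim n/B$. A rotation that involves this firm is red, so the other rotations occur at rate $\lesssim1/B$.

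The exceptional times have total length $\lesssim T_0(1+\zeta|J|)$. Hence the compensator of the rotations in $J$ that are not red is
\[
\lesssim|J|/B+\zeta T_0+\zeta^2T_0|J|\lesssim(|J|+\lambda/\eps)/B.
\]
Lemma~\ref{lem:conc} gives (a).

(b) Consider a \emph{trial} of length $4T$ within the phase, and measure time from its start. Now count as carriers only the marked firms pushed during $[T,2T]$. The trial is \emph{interrupted} if the run is stopped, or $b<B$, before the first rotation of the trial. It \emph{succeeds} if it is interrupted, or if its first rotation is red and has size at least $\lambda'$. We claim that, whatever the past, it succeeds with probability $\gtrsim\min(1,\gamma T)$.

A rotation precedes any interruption with probability at most $4\zeta T=0.2$. Let $\Phi$ equal $1-\psi$ until the first rotation or interruption. After that, let it equal $0$ if the rotation came first, and $1$ otherwise. Put $g(u)=\E\Phi(u)$. On $[T,2T]$, \eqref{eq:psi} gives
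\[
g'\ge\gamma(0.8-g)-\zeta g.
\]
On $[2T,3T]$ the drift of $\psi$ is nonpositive, so $g'\ge-\zeta g$. Since $\zeta T=1/20$, we obtain $g(3T)\gtrsim\min(1,\gamma T)$. With at least this probability, at time $3T$ either the trial has been interrupted, or no rotation has occurred and a carrier $f$ is on the stack.

Consider the second case. The firm $f$ was pushed after time $T$, so by \eqref{eq:walk} at least $\lambda'$ firms lie below it. It was pushed before time $2T$, so from time $3T$ until a rotation or interruption the load from $f$ upward stays at least $\lambda'$. During that period, rotations involving $f$ occur at rate at least $\lambda'/(7n)$. Each of them is red and has size at least $\lambda'$. The trial therefore succeeds with conditional probability at least $0.8\lambda'T/(7n)\gtrsim1$. This proves the claim.

It follows that a sequence of consecutive trials of total length $K^C(T+1/\gamma)$ contains no success with probability at most $e^{-K}$. We take a union bound over integer starting times and integer $B$. No trial inside $J$ is interrupted, and $T+1/\gamma\lesssim(\lambda+n/B)/\eps$. This proves (b).
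\end{proof}

Within a phase, let $m(t)$ be the number of marks present at its start plus the number created in it up to time $t$.

\begin{corollary}\label{cor:double}
There is $B_0\lesssim1/\eps$ with the following property. Suppose that $B_0\le B\le\eps n$ and $m(t)\ge4B$. Then $b\ge B$ for the rest of the phase. Moreover, $m$ reaches $8B$, or the phase ends, within a time
\[
D_B\lesssim(n/B+n/\lambda+B)/\eps.
\]
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:decay}. For the second, $\lesssim1+B/\lambda$ red rotations of size at least $\lambda'$ suffice. By Lemma~\ref{lem:spread}(b), they occur within a time $\lesssim(1+B/\lambda)(n/B+\lambda)/\eps$. Since $\lambda\le n/\lambda$, this gives the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}[Proof of (i)]
We first show that
\begin{equation}\label{eq:width}
\text{an antichain has $\lesssim1/\eps$ elements in a phase with parameter $\eps$.}
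\end{equation}
By Lemma~\ref{lem:count}(a), we may discard the rotations of size at most $64KB_0$. Divide the other elements into $O(\log n)$ classes, each with sizes in an interval $[k,2k]$, where $64KB_0\le k\lesssim\lambda$. Fix a class and take its earliest element as the seed. The other elements of the class are not red.

The seed makes $m\ge4B_1$, where $B_1=k/(64K)\ge B_0$. By Lemma~\ref{lem:count}(b), $m\le\eps n$ throughout the phase. The rest of the phase therefore splits into $O(\log n)$ intervals on which $4B\le m<8B$, for $B=B_1,2B_1,4B_1,\dots$. By Corollary~\ref{cor:double}, such an interval has length at most $D_B$, and $b\ge B$ on it.
\begin{description}
\item[Case 1: $B\le n/\lambda$.] By Lemma~\ref{lem:count}(a), the number of rotations of size at most $2k$ in the interval is $\lesssim1+kD_B/n\lesssim1+(k/B+k/\lambda)/\eps\lesssim1/\eps$.
\item[Case 2: $B>n/\lambda$.] Now $B\ge\lambda$ and $D_B\lesssim B/\eps$. By Lemma~\ref{lem:spread}(a), the interval contains $\lesssim1/\eps$ rotations that are not red.
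\end{description}
This proves \eqref{eq:width}. By Lemma~\ref{lem:count}(a), the number of elements of an antichain in a phase is thus
\[
\lesssim\min\bigl(\eps^{-1},\eps^{3/2}\sqrt n\bigr)\le(\eps^{-1})^{3/5}(\eps^{3/2}\sqrt n)^{2/5}=n^{1/5}.
\]
There are $\lesssim1$ phases, and the tail contributes $\lesssim n^{1/8}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take a phase with $n^{-1/5}\le\eps\le2n^{-1/5}$. If $s_0\le n^{1/4}$, it lies entirely in Stage~2. Let $J$ be its initial part of length $D=\eps n/K^{C_1}$, where $C_1\ge2$ will be chosen below. Call a firm \emph{used} once it has been involved in a rotation in $J$. Call a rotation in $J$ \emph{fresh} if it involves no firm used before. A chain between two rotations in $J$ lies in $J$, so the fresh rotations form an antichain. By Lemma~\ref{lem:count}(a), the number of used firms is at most some $B\lesssim\lambda\cdot\lambda D/n=\eps D$. Until $C_1$ is chosen, the implicit constants do not depend on it.

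Divide $J$ into trials of length $2T$. A trial is \emph{interrupted} if the run is stopped, or more than $B$ firms are used, before its first rotation. It is \emph{alive} until its first rotation or interruption. It \emph{succeeds} if it is interrupted or its first rotation is fresh. We show that, whatever the past, it succeeds with probability $\gtrsim1$.

Let $Y$ be the load of the stack from the lowest used firm pushed during the trial upward, with $Y=0$ if no such firm is on the stack. Put $\theta=K\eps$, $\varphi=1-e^{-\theta Y}$ and $\beta=25KB/n$. By (R1) and the Cauchy--Schwarz inequality, the firms off the stack satisfy
\[
\sum a_{\mu(f)}\ell_f^2\ge\frac{(M-s-Z)^2}{7nM}\ge\frac1{30}.
\]
We also have $d\le4A\eps$, and $1-e^{-u}\le u-u^2/3$ for $0\le u\le1$. So when $Y>0$, the drift of $\varphi$ is at most
\[
(1-\varphi)(\theta d-\theta^2/90)\le-(1-\varphi)\theta^2/100.
\]
When $Y=0$, the drift is at most $\theta\beta$. Hence, for $u\le2T$,
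\[
\E\bigl[\varphi(u)\mathbf 1_{\{\text{alive at }u\}}\bigr]+\frac{\theta^2}{100}\,\E\int_0^u(1-\varphi)\mathbf 1_{\{\text{alive},\,Y>0\}}\le\theta\beta u.
\]
Write $1=\varphi+(1-\varphi)$. The expected time for which the trial is alive with $Y>0$ is then at most
\[
4\theta\beta T^2+200\beta T/\theta\lesssim\beta\lambda T\lesssim K^{-C_1}\eps^{5/2}\sqrt n\,T\lesssim K^{-C_1}T.
\]
Choose $C_1$ so that this expected time is at most $T/10$.

Suppose that, at a time in $[T,2T]$, the trial is alive and $Y=0$. By \eqref{eq:walk}, the load has grown by at least $\lambda'$, so the top $\lambda'$ firms entered the stack during the trial. At most the lowest of them is a root, and none of the others is used. Fresh rotations then occur at rate at least $(\lambda'-1)/(7n)$.

Let $q$ be the probability of an interruption. If $q\ge0.1$, we are done. Otherwise the trial is alive at each time with probability at least $0.7$. So the situation of the last paragraph lasts for an expected time of at least $0.6T$. The trial then succeeds with probability at least $0.6T(\lambda'-1)/(7n)\gtrsim1$.

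There are $D/(2T)\gtrsim\eps\lambda\ge n^{1/5}$ trials. The number of successes stochastically dominates a binomial variable, so it is $\gtrsim n^{1/5}$ outside a negligible event. On confined runs, interruptions are negligible as well. Hence $J$ contains $\gtrsim n^{1/5}$ fresh rotations.
\end{proof}

\begin{proof}[Proof of (iii)]
The cheapest offer that a worker receives while $s\le n^{3/4}$, if there is one, arrives at a uniformly distributed value of $s$. So she receives no record while $n^{1/4}<s\le n^{3/4}$ with probability at most $2n^{-1/2}$. These events are independent across workers, so at most $3A\sqrt n$ of them occur. By \eqref{eq:conf}, no firm is exhausted while $s\le n^{3/4}$. Every other matched worker is therefore among $w_1,\dots,w_h$ at some time in this period, and she can leave only through a rotation. By (R4), $\lesssim\sqrt n$ of them are still there at its end.
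\end{proof}

\begin{proof}[Proof of (iv)]
Let $U$ be an up-set of total size at least $n^{3/5+\delta}$, and put $\eps_1=n^{-1/5+\delta/3}$. By Lemma~\ref{lem:count}(a) and (R4), the rotations in the tail have total size $\lesssim n^{1/2}$, and those in a phase have total size $\lesssim\eps^2n$. So there is a phase in which the rotations of $U$ have total size $\gtrsim n^{3/5+\delta}$, and its parameter satisfies $\eps\gtrsim n^{-1/5+\delta/2}$. This phase has $\lesssim\eps^{3/2}\sqrt n$ rotations. It therefore contains a member of $U$ of size
\[
\gtrsim n^{1/10+\delta}\eps^{-3/2}\ge n^\delta\eps^{-2}.
\]
Take that rotation as the seed.

Call a phase \emph{rich} if its parameter $\eps$ is at least $\eps_1$ and it starts with $b\ge n^{\delta/2}\eps^{-2}$. By Lemma~\ref{lem:decay}, the phase after that of the seed is rich. In a rich phase, every $B\ge n^{\delta/2}\eps^{-2}/4$ satisfies $B\ge B_0$ and
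\[
(n/B+n/\lambda)/\eps\le\eps n\bigl(4n^{-\delta/2}+\eps^{-5/2}n^{-1/2}\bigr)\le5\eps n^{1-\delta/2}.
\]
So there is a constant $C_2$ such that $D_B\le\eps n/K^3$ whenever, in addition, $B\le\eps^2n/K^{C_2}$. The phase has room for $K$ such doublings, and only $O(\log n)$ are needed for $m$ to reach $\eps^2n/K^{C_2}$. By Corollary~\ref{cor:double}, the phase ends with $b\ge\eps^2n/(4K^{C_2})$. Since $\eps^4n\ge n^{1/5}$, the next phase is rich too, provided that its parameter is at least $\eps_1$.

By induction, $b\ge\eps_1^2n/(4K^{C_2})$ at the end of the last phase with parameter at least $\eps_1$. The remaining phases have total length at most $4\eps_1n\le n/K^2$. By Lemma~\ref{lem:decay}, throughout them
\[
b\ge B:=\eps_1^2n/(16K^{C_2}).
\]
In each of them $B\le n^{2/3}\le\eps n$. So by Lemma~\ref{lem:spread}(a), each contains $\lesssim1+\eps n/B\lesssim1/\eps_1$ rotations that are not red.

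The minimal elements of $U$ form an antichain, and none of them other than the seed is red. We have just shown that $\lesssim1/\eps_1$ of them lie in phases with $\eps<\eps_1$. By \eqref{eq:width}, $\lesssim1/\eps_1$ lie in the other phases. The tail contains $\lesssim n^{1/8}\le1/\eps_1$. Since $1/\eps_1=n^{1/5-\delta/3}$, the proof is complete.
\end{proof}

\end{document}
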